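# Unbiased Estimation of Rare Events in Continuous Time with Optimally Few Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hodgson, Johansen and Pollock showed that the probability $p$ that a diffusion reaches a rare set $B$ before a set $A$ can be estimated without bias, by combining multilevel splitting with $\varepsilon$-strong simulation. Their theorem controls neither variance nor running time. We construct an unbiased estimator, with values in $[0,1]$, for which both are controlled. It applies to uniformly elliptic diffusions in $\mathbb R^d$ with bounded drift of any smoothness $s\ge0$. If the region between $A$ and $B$ has volume $V$, it attains relative variance $\delta^2$ with $O\big(V(V/\delta^2)^{d/(d+2s)}\big)$ expected evaluations of the coefficients and polynomially many other operations, however small $p$ is. In the worst case no algorithm, biased or not, needs a smaller order of evaluations. We also give an example in which exact splitting costs at least order $1/p$, while the new estimator costs $O(\log^3(1/p))$.

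## 1 Introduction

Many small probabilities in science and engineering concern a Markov process which leaves a familiar region and reaches a distant one. Let $X$ be a diffusion in $\mathbb R^d$, and let $A$ and $B$ be disjoint closed sets with hitting times $\tau_A$ and $\tau_B$. We wish to estimate

$$p=\mathbb P(\tau_B<\tau_A).$$

Averaging indicators takes about $1/(p\delta^2)$ trajectories to reach relative variance $\delta^2$, and trajectories computed on a time grid give a biased answer.

*Multilevel splitting* (Kahn and Harris 1951) addresses the first difficulty by copying trajectories which make progress. Under ideal conditions its cost is of order $\delta^{-2}\log^2(1/p)$ (Glasserman et al. 1999). Its efficiency depends, however, on levels adapted to the large deviations of the process (Dean and Dupuis 2009; Cérou et al. 2022).

Hodgson et al. (2022) addressed the second difficulty. Their Proposition 1 and Corollary 1 show that splitting can be implemented without bias, given an $\varepsilon$-strong algorithm whose end-points have the exact law. Such algorithms exist for Brownian motion and for certain diffusions admitting a Lamperti transformation (Beskos et al. 2012; Pollock et al. 2016). General multivariate diffusions were sampled exactly at fixed times by Blanchet and Zhang (2020), at infinite expected cost. Blanchet et al. (2026) recently achieved finite expected cost for uniformly elliptic diffusions with $C^1_b$ coefficients. Better samplers do not by themselves make splitting efficient. A metastable state between $A$ and $B$ can force it to follow trajectories for a time of order $1/p$, whatever the levels.

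Another approach estimates a transition matrix from short simulations and solves a linear system. For a class of finite chains with $n$ states, Cheng and Weare (2024) bound the relative asymptotic variance of this method by $O(n^3)$, even under metastability. That estimator is biased, because the solution depends nonlinearly on the matrix. Replacing a diffusion by a finite chain normally adds a second bias.

This paper removes both biases, at no loss in the order of the number of coefficient evaluations. Suppose that the region between $A$ and $B$ has volume $V$, measured on the scale over which the coefficients are regular, and that the drift has smoothness $s\ge0$. The case $s=0$ is that of a bounded measurable drift. Theorem 1 gives $\hat p\in[0,1]$ with

$$\mathbb E\hat p=p,\qquad \operatorname{Var}\hat p\le\delta^2p^2,\qquad \mathbb E[\text{evaluations}]\le CV\,(V/\delta^{2})^{d/(d+2s)}.$$

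The expected total cost is $O(V^3+V^2\delta^{-2})$. No $\varepsilon$-strong algorithm, intermediate levels or reversibility are needed. For $s>0$ the number of evaluations grows more slowly than the Monte Carlo rate $\delta^{-2}$, and for smooth coefficients it is almost linear in $V$. Proposition 5 shows that it is optimal for every $s$, jointly in $V$ and $\delta$. The exponent of $\delta$ is the one found by Bakhvalov (1959) for integration; see Heinrich (2006) for related results on elliptic equations.

In Sect. 2 we state the assumptions and recall two tools. In Sect. 3 we construct the estimator and prove its properties, crediting the ideas used as they arise. Section 4 contains two examples, which give the lower bounds. Section 5 discusses limitations.

## 2 Background

### 2.1 The Diffusion and the Cost of an Algorithm

Let

$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x_0,$$

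with generator $\mathcal L=a:\nabla^2+\mu\cdot\nabla$, where $a=\frac12\sigma\sigma^\top$. The sets are $A=\{\xi\le z_A\}$ and $B=\{\xi\ge z_B\}$ for a function $\xi$. Put

$$\psi=\min(\xi-z_A,\ z_B-\xi,\ 1),\qquad D=\{\psi>0\},\qquad \tau=\tau_A\wedge\tau_B,$$

and $h(x)=\mathbb P_x(\tau_B<\tau_A)$. Write $\|\cdot\|_0$ for the supremum norm on Borel functions. For an integer $k\ge0$ and $0<\vartheta\le1$, write $\|\cdot\|_{k+\vartheta}$ for the norm of $C^{k,\vartheta}(\mathbb R^d)$.

**Assumption 1** There are known $s\ge0$, $\alpha\in(0,1]$ and $\Lambda\ge1$ such that:

1. $\Lambda^{-1}I\preceq a\preceq\Lambda I$, $\|a\|_{s+\alpha}\le\Lambda$ and $\|\mu\|_s\le\Lambda$;
2. $\xi\in C^2$, $|\nabla\xi|\le1$, $\|\nabla^2\xi\|\le\Lambda$, and $|\nabla\xi|\ge1/\Lambda$ on $\{0<\psi<1\}$;
3. $z_B-z_A\ge2$ and $\psi(x_0)\ge1/\Lambda$.

The process is then well defined in law and strong Markov (Stroock and Varadhan 1979). The function $\xi$ serves only to describe the two barriers and need not measure progress. Except in Sect. 3.6, $D$ is bounded with volume $V$, so $\tau<\infty$ almost surely.

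An *evaluation* returns $\mu$ and $a$ at one point. The *cost* of an algorithm counts evaluations, values of $\xi$, uniform random variables, exact real arithmetic, elementary functions and table look-ups. Positive constants $c,C,c_1,\dots$ depend only on $(d,s,\alpha,\Lambda)$, and "bounded" means bounded by such a constant. Expected costs of nested procedures are combined by Wald's identity without further comment.

### 2.2 Hitting Probabilities and Forests

Let $I$ be a set of $n$ states containing a distinguished state $o$, and let $\bar I=I\cup\{A,B\}$. For a nonnegative $I\times\bar I$ matrix $S$, let $\mathsf L(S)$ have rows $(\sum_jS_{ij})e_i-S_i$. Let $Z(S)$ be the determinant of its $I\times I$ block. Let $F(S)$ be the same determinant with column $o$ replaced by $(S_{iB})_{i\in I}$.

The matrix-forest theorem (see Pitman and Tang 2018) states that

$$Z(S)=\sum_f\prod_{i\in I}S_{i,f(i)},$$

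summed over maps $f:I\to\bar I$ without cycles, and that $F(S)$ is the part of this sum in which the iterates of $f$ carry $o$ to $B$. Thus $0\le F\le Z$, and both functions are linear in each row and nondecreasing in each entry.

Put $H=F/Z$, with $H=0$ if $Z=0$. When $Z(S)>0$, Cramer's rule shows that $H(S)$ is the value at $o$ of the unique solution of

$$\sum_{j\in\bar I}S_{ij}(h_j-h_i)=0\quad(i\in I),\qquad h_A=0,\quad h_B=1.\tag{1}$$

### 2.3 Bernoulli Factories

A procedure *samples* a sub-probability measure $m$ if it returns a point of a set $E$ with probability $m(E)$, and *fails* with the remaining probability. Huber (2016) showed that, if $b>1$ and $bq\le1-\epsilon$, a coin of unknown bias $q$ can be turned into a coin of bias $bq$ using at most $9.5b/\epsilon$ tosses on average.

**Lemma 1** *Suppose that $m$ can be sampled, $b>1$, and $bm$ has mass at most $1-\epsilon$. Then $bm$ can be sampled with at most $11b/\epsilon$ calls on average.*

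**Proof** Let $q$ be the mass of $m$. Use the success indicators to toss a coin of bias $bq$. On heads, call the procedure until it succeeds; on tails, fail. This last stage takes at most $b$ calls on average. □

## 3 Unbiased Estimation of Rare Events

We first build exact local moves of $X$. These yield a finite chain whose hitting probability equals $p$. We then estimate that hitting probability without bias.

### 3.1 Moving Within a Ball

Walks based on nonnegative Levi kernels go back to Sipin (see Ermakov et al. 1989). We freeze the coefficients at the terminal point, as in the parametrix constructions of Bally and Kohatsu-Higa (2015) and Blanchet et al. (2026). The flag below is a retrospective regeneration in the manner of Mykland et al. (1995). Stopping times may depend on auxiliary independent variables.

**Lemma 2** *Let $X$ start at $x$, and let $0<\varrho\le1$. There is a stopping time $\zeta$, smaller than the exit time from the ball of radius $\varrho$ about $x$, such that $\mathbb E\zeta\ge c\varrho^2$ and the law $K_{x,\varrho}$ of $X(\zeta)$ can be sampled at bounded expected cost.*

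*There is also $c_1\in(0,\frac14)$, and for each $\theta>0$ a number $r_0(\theta)>0$, with the following property. If $\mathbb R^d$ is tiled by cubic cells of side $r\le r_0(\theta)\varrho$, the sampler can flag its output so that:*

1. *the output is flagged with probability at least $1-\theta$;*
2. *given that it is flagged and lies in a particular cell, it is uniform on that cell;*
3. *each cell with centre within $c_1\varrho$ of $x$ receives a flagged output with probability at least $c_1r^d$.*

**Proof** Translate and rescale to the unit ball, with $X$ started at $0$. The drift stays bounded and $a$ stays $\alpha$-Hölder. We reuse $x$ for a general point of the ball.

*The kernels.* Let $\Phi$ be the radial function which vanishes for $|v|\ge1$ and has radial derivative $\Phi'(\rho)=-\rho^{1-d}(1-\rho^\alpha)_+^2/|S^{d-1}|$. Then $\Delta\Phi=m-\delta_0$, where

$$m(v)=2\alpha|v|^{\alpha-d}(1-|v|^\alpha)_+/|S^{d-1}|$$

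is a probability density. Differentiation, and the monotonicity of $|\Phi'|$, give

$$\Phi\le|\nabla\Phi|\le m/(2\alpha),\qquad |v|^\alpha|\nabla^2\Phi|\le Cm.\tag{2}$$

Put $\gamma=\alpha/2$, so that $\gamma\Phi\le m/4$. For a small constant $\epsilon_0$, let $t(x)=\epsilon_0(1-|x|)$ and $\lambda=\gamma t^{-2}$. Write $a^{1/2}$ for the Cholesky factor and $f_\Sigma(u)=f(\Sigma^{-1}u)/\det\Sigma$. For $x\ne y$ define

$$g_0(x,y)=\gamma\,\Phi_{t(y)a(y)^{1/2}}(x-y),\qquad g_1(x,y)=\big(\lambda(x)^{-1}\mathcal L_x-1\big)g_0(x,y).$$

Set

$$u=\frac{x-y}{t(x)},\quad\Sigma=\frac{t(y)}{t(x)}a(y)^{1/2},\quad E=\frac{a(x)-\Sigma\Sigma^\top}{|u|^\alpha},\quad b=t(x)\mu(x).$$

Then

$$\begin{aligned}t(x)^dg_0&=\gamma\Phi_\Sigma(u),\\ t(x)^dg_1&=\big(m_\Sigma-\gamma\Phi_\Sigma+|u|^\alpha E:\nabla^2\Phi_\Sigma+b\cdot\nabla\Phi_\Sigma\big)(u).\end{aligned}\tag{3}$$

For small $\epsilon_0$ both kernels vanish unless $|u|\le2\sqrt\Lambda$, and on that set $|\Sigma-a(x)^{1/2}|+|E|+|b|\le C\epsilon_0^\alpha$. The explicit form of $\Phi$ also gives the following property.

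**(L)** The right sides of (3) are bounded by $C|u|^{\alpha-d}$, and are Lipschitz in $(\Sigma,E,b)$ with constant $C|u|^{\alpha-d}$.

By (2), $g_1\ge0$ for small $\epsilon_0$. Comparing with the parameters $(a(x)^{1/2},0,0)$ through (L), we can fix $\epsilon_0$ and a constant $q<1$ so that

$$\int g_0(x,y)\,dy\le\tfrac12,\qquad\int g_1(x,y)\,dy\le1-\gamma\!\int\!\Phi+C\epsilon_0^\alpha\le q^2.$$

Choose $c_1$ so that $g_0(0,y)\ge2c_1$ for $|y|\le2c_1$.

*The stopping time.* Let $\zeta$ be the time at which the integral of $\lambda(X)$ reaches an independent standard exponential variable. The function $f_0=-\log(1-|x|^2)$ satisfies $|\mathcal Lf_0|\le C\lambda$. Dynkin's formula therefore gives $\mathbb Ef_0(X(\zeta\wedge\tau'))\le C$ for the exit time $\tau'$ of any smaller concentric ball. Hence $\zeta$ precedes the exit from the unit ball, and the law $K$ of $X(\zeta)$ satisfies $Kf_0\le C$. We claim that

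$$K=g_0(0,\cdot)+Kg_1,\qquad\text{and hence}\qquad K=\sum_{j\ge0}g_0g_1^j(0,\cdot).\tag{4}$$

To see this, multiply $\Phi'(\rho)$ by $\vartheta(\rho/\varepsilon)$, where $\vartheta$ is smooth, nondecreasing, zero on $[0,\frac12]$ and one on $[1,\infty)$. The resulting $\Phi^\varepsilon$, again vanishing outside the unit ball, is $C^2$. Each of $\Phi^\varepsilon$, $|\nabla\Phi^\varepsilon|$ and $|v|^\alpha|\nabla^2\Phi^\varepsilon|$ is at most $Cm$, uniformly in $\varepsilon\le\frac12$. Its Laplacian is $\vartheta(|v|/\varepsilon)m$ minus an approximate identity of width $\varepsilon$.

Let $f$ be continuous with compact support in the ball. Then $f^\varepsilon=g_0^\varepsilon f$ is $C^2$ with compact support in the ball. Since $\Sigma\to a(x)^{1/2}$ as $u\to0$, (3) and dominated convergence give $(\lambda^{-1}\mathcal L-1)f^\varepsilon\to g_1f-f$ boundedly. Dynkin's formula reads

$$Kf^\varepsilon-f^\varepsilon(0)=\mathbb E\int_0^\zeta\mathcal Lf^\varepsilon(X)=K(\lambda^{-1}\mathcal Lf^\varepsilon).$$

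Letting $\varepsilon\to0$ proves (4). In particular $c\le\mathbb E|X(\zeta)|^2\le C\,\mathbb E\zeta$.

*The sampler.* A *test* for $g\in\{g_0,g_1\}$ at $x$ proposes $y=x-t(x)u$, where $u$ has density proportional to $|u|^{\alpha-d}$ on $|u|\le2\sqrt\Lambda$. By (L), a fixed multiple $g_*$ of the density of $y$ dominates $g$. The test accepts if a fresh uniform variable is at most $g/g_*$.

Using tests and Lemma 1, we can sample $g_0(0,\cdot)$ and $g_1(x,\cdot)/q$. Draw $j\ge0$ with probability $(1-q)q^j$, and make one jump of the first kind and $j$ of the second. By (4), this samples $(1-q)K$. Repeating until success samples $K$, with a bounded expected number of tests.

*The flag.* Fix a small $\omega\le c_1$, and let $\bar y$ be the centre of the cell containing $y$. Define

$$\underline g(x,y)=(g(x,\bar y)-\omega)_+\quad\text{if }|\bar y|\le1-\omega\text{ and }|\bar y-x|\ge\omega^2.$$

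Otherwise put $\underline g=0$, except that $\underline g_0(0,y)=c_1$ when $|\bar y|<\omega^2$. In (3), $\mu$ is evaluated only at $x$. So $g(x,\cdot)$ is Hölder on $\{|y|\le1-\omega/2,\ |y-x|\ge\omega^2/2\}$, uniformly in $x$. For small enough cells it follows that $\underline g\le g$ everywhere, and $g-\underline g\le2\omega$ in the displayed case.

Flag the output if the uniform variable of the test which produced it is at most $\underline g/g_*$. By (4), flagged outputs have density $\underline g_0(0,\cdot)+K\underline g_1$. This is constant on cells and at least $c_1$ where $|\bar y|\le c_1$, which proves properties 2 and 3.

The unflagged mass has three parts:

- Points with $|y|>1-2\omega$ contribute at most $C/\log(1/(4\omega))$, since $Kf_0\le C$.
- Other points with $|y-x|\le2\omega^2$ have $|u|\le C\omega$, and contribute at most $C\omega^\alpha$.
- The remaining points contribute at most $C\omega$.

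Taking $\omega$ small proves property 1. □

### 3.2 Reaching a Barrier

Fix $c_0=1/(2\Lambda^3)$ and $\ell=c_0/6$, and write $K_x=K_{x,\ell\psi(x)}$. Since $\psi$ is 1-Lipschitz, these moves stay in $D$ and never reach a barrier. The next lemma decides a crossing at finite cost.

**Lemma 3** *For each $\theta\in(0,\frac14]$ there is $\beta\in(0,\ell^2/16]$ with the following property. If $X$ starts at $x$ with $0<\psi(x)<\beta$, there is a stopping time $\zeta\le\tau$ with $|X(\zeta)-x|\le\ell$ and $\mathbb P(\zeta<\tau)\le\theta$. The measure $\mathbb P(X(\zeta)\in\cdot\,,\ \zeta<\tau)$ can be sampled at bounded expected cost.*

A failure of this sampler represents a crossing. Since $z_B-z_A\ge2$, the barrier crossed is the one near $x$.

**Proof** For a small constant $\epsilon_1$, put $f(y)=\epsilon_1(\ell^2-|y-x|^2)$, $\varphi=(\psi/f)^{1/2}$ and $\Omega=\{0<\psi<f\}$. Let $y\in\Omega$. On the ball of radius $\ell\psi(y)$ about $y$, both $\psi$ and $f$ lie between $\frac12$ and $\frac32$ times their values at $y$. On that ball, therefore, $\varphi/\varphi(y)\in[\frac12,2]$ and $\psi\le3f\le3\epsilon_1$, and

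$$\psi^2\,\mathcal L\varphi/\varphi=-\tfrac14\nabla\psi^\top a\nabla\psi+O(\epsilon_1)\le-c.$$

Dynkin's formula and the lower bound on $\mathbb E\zeta$ in Lemma 2 give

$$K_y\varphi\le(1-c)\varphi(y),\qquad y\in\Omega.\tag{5}$$

Take $\beta=\epsilon_1\ell^2\theta^2$, so that $\varphi(x)\le\theta$. Iterating the stopping times of Lemma 2 embeds in $X$ a chain $(Y_k)$ with kernel $K_y$. Let $\zeta$ be the time at which this chain first leaves $\Omega$, or the limit of its jump times if it never does. In the latter case (5) forces $\varphi(Y_k)\to0$, so $\zeta=\tau$. In both cases $|X(\zeta)-x|\le\ell$, because $f(Y_k)>0$ throughout.

By thinning, (5) and Lemma 1, we can sample $K_y(dy')\varphi(y')/\varphi(y)$ for $y\in\Omega$. Fail at once with probability $1-\varphi(x)$. Otherwise run this kernel from $x$ until it fails or leaves $\Omega$, and keep the exit point $y'$ with probability $1/\varphi(y')$. The factors of $\varphi$ telescope, so we have sampled the required measure, and its mass is at most $\varphi(x)$. Each step fails with probability at least $c$, which bounds the cost. □

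### 3.3 An Exact Finite Chain

The parameter $\theta$ will be fixed in Lemma 4. Put $c_2=c_1\ell/100$, and choose a cell side $r$ with

$$r\le r_0(\theta)\ell\beta/8,\qquad r\sqrt d\le c_2\beta/(32\Lambda).$$

Call a cell $i$ *active* if its centre $x_i$ has $\psi(x_i)\ge\beta/4$, and let $\nu_i$ be the uniform law on it. Active cells lie in $\{\psi\ge\beta/8\}$. The states are the active cells and one further state $o$, with $x_o=x_0$ and $\nu_o=\delta_{x_0}$. Put $h_i=\nu_i(h)$, $h_A=0$ and $h_B=1$.

We use three kinds of move.

- An *interior move* from $x$ samples $K_x$. If the output is flagged and lies in an active cell, it reports that cell. Otherwise it reports the point.
- A *standard move* is an interior move if $\psi(x)\ge\beta$. Otherwise it uses Lemma 3, and reports the point or the barrier crossed.
- An *initial move* from state $i$ draws $x\sim\nu_i$ and makes an interior or a standard move, each with probability $\frac12$.

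Let $\mathsf J(x,j)$ and $\mathsf R(x,dy)$ be the probabilities that a standard move reports a cell or barrier $j$, or a point $y$. Define $\mathsf J_0$ and $\mathsf R_0$ likewise for initial moves. A move from $\{\psi\ge\beta\}$ always lands in an active cell, so $\mathsf R(x,D)\le\theta$ for every $x\in D$.

The strong Markov property and property 2 of Lemma 2 give $h(x)=\sum_j\mathsf J(x,j)h_j+\mathsf Rh(x)$, and similarly for initial moves. Iterating shows that $(h_i)$ solves (1) for

$$Q=\frac1{16}\Big(\mathsf J_0+\sum_{k\ge1}\mathsf R_0\mathsf R^{k-1}\mathsf J\Big).$$

The matrix $16Q$ is stochastic. Algorithm 1 returns $(j,w)$ with $\mathbb E[we_j]=Q_i$ and $w\le\frac14$. By Lemma 1 its expected cost is bounded once $\theta$ is fixed.

---

**Algorithm 1** A weighted edge from state $i$

1. Draw $k\ge0$ with probability $2^{-k-1}$.
2. If $k=0$, sample $j$ from $\mathsf J_0(i,\cdot)$ and put $w=\frac18$.
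3. If $k\ge1$, sample $j$ from $\mathsf R_0\big(\mathsf R/(2\theta)\big)^{k-1}\mathsf J(i,\cdot)$ and put $w=\frac14(4\theta)^{k-1}$.
4. Return $(j,w)$, or $(i,0)$ if any stage has failed.

---

A long edge might bypass a trap, so its weight must be small compared with routes made of short edges. Define a known matrix $P$ of short edges as follows:

- $P_{ij}=c_2r^d$ if $j$ is an active cell with $|x_i-x_j|\le c_2\psi(x_i)$;
- $P_{iA}=c_2$ if $\xi(x_i)-z_A\le\beta/2$, and $P_{iB}=c_2$ if $z_B-\xi(x_i)\le\beta/2$;
- all other entries, including rows $A$ and $B$, are zero.

Property 3 of Lemma 2 and Lemma 3 give $Q\ge\mathsf J_0/16\ge3P$. Put $\Gamma=\sum_{k\ge1}2^{-k}P^k$.

**Lemma 4** *There are constants $\theta$ and $\kappa\ge2$ such that every nonzero entry of $P$ is at least $1/\kappa$, and every output of Algorithm 1 satisfies $w\le\kappa\Gamma_{ij}$. From each state, a path of positive entries of $P$ leads to $A$ or $B$.*

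**Proof** Let $y_0=x_i,y_1,\dots,y_l$ be points of $D$ with consecutive distances at most $\ell$. Suppose either that $y_l=x_j$ for an active cell $j$, or that $\psi(y_l)<\beta$ and $j$ is the nearby barrier. We claim that

$$\Gamma_{ij}\ge c_\theta C_1^{-l},\tag{6}$$

where $c_\theta>0$ may depend on $\theta$ but $C_1\ge1$ does not.

If $j$ is a barrier, follow a gradient line of $\xi$ from $y_l$ to the level $\psi=3\beta/8$. Its length is at most $\Lambda\beta$. The cell $j'$ reached is active, has $P_{j'j}=c_2$, and has centre within $\ell$ of $y_l$. So it suffices to treat cells.

For $y\in D$ define $y^*=y+\Lambda^{-1}(1-\psi(y))\nabla\psi(y)$, with $y^*=y$ where $\psi=1$. This map is 3-Lipschitz and moves points by at most $1$. Taylor's formula gives

$$\psi(y')\ge\psi(y)+\frac{|y'-y|}{2\Lambda}\quad\text{for }y'\in[y,y^*],\qquad\text{and so}\quad\psi(y^*)\ge c_0.\tag{7}$$

The polygon through $y_0^*,\dots,y_l^*$ therefore lies in $\{\psi\ge c_0/2\}$. Mark at most $C(l+1)$ points along it, including its ends, with spacing at most $\varsigma=c_2c_0/12$. At least $cr^{-d}$ cells have centres within $\varsigma$ of each marked point, and all of them are active. Each state within $\varsigma$ of a marked point has a $P$-edge to every cell within $\varsigma$ of that point or the next. Advancing by one marked point thus has total $P$-weight at least $c$, independently of $\theta$.

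It remains to connect the ends. On $[x_i,x_i^*]$, take the points whose distances from $x_i$ are positive multiples of $c_2\beta/16$. By (7) their cells are active. Together with $i$, they form a path of $P$-edges ending within $\varsigma$ of $x_i^*$, whose length is bounded in terms of $\theta$. Its edges between cells are present in both directions, so the same construction leads from the polygon to $j$. This proves (6).

An output of Algorithm 1 with index $k$ and $w>0$ arises from such a sequence with $l\le k+3$. Choose $\theta=1/(4C_1)$. Then $w\le C_1^{1-k}\le\kappa\Gamma_{ij}$ for a constant $\kappa$, which we enlarge to exceed $1/(c_2r^d)$. For the last assertion, apply (6) along a straight line from $x_i$, stopped on entering $\{\psi<\beta\}$. □

Let $I$ be the set of states reachable from $o$ through $P$. It can be found by a graph search, and $n=|I|\le1+Vr^{-d}\le CV$. By Lemma 4, edges drawn from $I$ end in $\bar I$, and $Z(Q)>0$. Hence

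$$H(Q)=p.\tag{8}$$

### 3.4 Saving Evaluations

When $s>0$, most tests can be decided from a table of the coefficients, by the squeeze method (Marsaglia 1977). We apply Russian roulette to the rest.

**Lemma 5** *Let $N\ge4$ and $N_s=N^{d/(d+2s)}$. Using a table of at most $CVN_s$ evaluations, one can draw from any $i\in I$ a triple $(j,w,\chi)$ such that*

$$\begin{gathered}0\le w\le\min(\tfrac14,\kappa\Gamma_{ij}),\qquad1\le\chi\le\sqrt N,\qquad\mathbb E\chi^2\le2,\\ \mathbb E[\chi we_j]=Q_i,\qquad\mathbb E[we_j]\ge2P_i.\end{gathered}\tag{9}$$

*Each draw has bounded expected cost and uses at most $CN_s/N$ further evaluations on average.*

**Proof** For $s=0$ use Algorithm 1 with $\chi=1$. For $s>0$, tabulate $\mu$ and $a$ near $D$ on a grid of mesh $\eta=c_3N^{-1/(d+2s)}$, with $c_3$ small. By (7), every point of $D$ is within distance $1$ of a ball of radius $c_0$ contained in $D$. A packing argument shows that $CV\eta^{-d}$ nodes suffice.

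Local polynomial interpolation of fixed degree determines

$$\mu(x),\qquad a(y),\qquad\frac{a(x)-a(y)}{|x-y|^\alpha}$$

to within $C\eta^s$. For the quotient, if $|x-y|\ge\eta$, use the uniform error bound $C\eta^{s+\alpha}$. If $|x-y|<\eta$, use one polynomial for both points; its error has local $\alpha$-Hölder seminorm at most $C\eta^s$.

Algorithm 1 consults the coefficients only in tests, where a fresh uniform variable is compared with $g/g_*$ and $\underline g/g_*$. By (3) and (L), the table determines both thresholds to within $C\eta^s$. Evaluate the coefficients only when this leaves a comparison undecided. Given the past, that has probability at most $C\eta^s$. The expected number of tests is bounded. So, with $M=N^{s/(d+2s)}\le\sqrt N$ and $c_3$ small, the expected number of undecided tests in one run is at most $1/(\kappa M)$.

If no test is undecided, put $\chi=1$. At the first undecided test, with probability $1/M$ complete the run and put $\chi=M$. Otherwise return $(i,0,1)$. Then $\mathbb E[\chi we_j]=Q_i$ and $\mathbb E\chi^2\le1+1/\kappa$. Each entry of $\mathbb E[we_j]$ is at least $Q_{ij}-1/\kappa$, which is at least $2P_{ij}$ where $P_{ij}>0$. The expected number of evaluations is at most $C/M^2=CN_s/N$. □

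### 3.5 An Unbiased Ratio

The next lemma explains why deep traps do no harm. It is an entrywise stability bound of the kind found by O'Cinneide (1993) and Thiede et al. (2015). Let $\mathcal B$ be the set of $I\times\bar I$ matrices $S\ge P$ with row sums at most $1$. Write $S[i\leftarrow u]$ for $S$ with row $i$ replaced by $u$.

**Lemma 6** *If $S\in\mathcal B$, $0\le u\le\kappa\Gamma_i$ and $G\in\{F,Z\}$, then $G(S[i\leftarrow u])\le2\kappa\,G(S)$.*

**Proof** Make $S$ a stochastic matrix on $\bar I$ by adding diagonal entries. This leaves $\mathsf L(S)$ unchanged. Since $\mathrm{Id}-S^k=(\sum_{l<k}S^l)(\mathrm{Id}-S)$, row $i$ of $\mathrm{Id}-S^k$ is a linear combination of the rows of $\mathsf L(S)$, in which row $i$ has coefficient at most $k$. As $G$ is, up to sign, a maximal minor of $\mathsf L(S)$, we get $G(S[i\leftarrow(S^k)_i])\le k\,G(S)$. Now use $P^k\le S^k$, linearity, monotonicity and $\sum_kk2^{-k}=2$. □

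Take $N=\lceil C_2n/\delta^2\rceil$, where $0<\delta\le1$ and $C_2$ is a sufficiently large constant. An *array* consists of one draw from Lemma 5 for each $i\in I$. We identify it with the matrix having rows $\chi we_j$, and retain the factors $\chi$. A *fresh* array has independent rows; call its law $\nu$. By linearity in the rows, $Z$ and $F$ have means $Z(Q)$ and $F(Q)$ under $\nu$. Hence

$$\pi(dT)=Z(T)\,\nu(dT)/Z(Q)$$

is a probability measure, concentrated on forests.

Given arrays $U^1,\dots,U^N$, let $\hat Q$ be their average and let $\chi_i^k$ be the factor in row $i$ of $U^k$. A superscript $\circ$ means that every $\chi$ has been replaced by $1$. For $N$ or $N-1$ independent draws from state $i$,

$$\mathbb P\Big(\frac1N\sum we_j\not\ge P_i\Big)\le Ce^{-cN},\qquad\mathbb P\Big(\frac1N\sum\chi>2\Big)\le\frac C{N^2}.\tag{10}$$

The first bound is Chernoff's inequality, applied to the at most $\kappa$ nonzero entries of $P_i$. The second is the fourth-moment inequality, using $\mathbb E\chi\le\sqrt2$, $\mathbb E\chi^2\le2$ and $\mathbb E\chi^4\le2N$.

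A ratio estimator becomes unbiased when one observation is size-biased (Lahiri 1951; Midzuno 1952). Dereziński et al. (2019) use a determinantal form of this device in regression. We apply it to $F/Z$.

**Proposition 1** *Let $U^1\sim\pi$, and let $U^2,\dots,U^N$ be independent fresh arrays. Then $\hat p=H(\hat Q)$ satisfies $\mathbb E\hat p=p$ and $\operatorname{Var}\hat p\le\delta^2p^2$.*

**Proof** Write $\mathbb E_0$ for expectation when all $N$ arrays are fresh. For $\mathbf k\in\{1,\dots,N\}^I$, let $U^{\mathbf k}$ take its row $i$ from $U^{k_i}$. Then $Z(\hat Q)=N^{-n}\sum_{\mathbf k}Z(U^{\mathbf k})$. If $\phi$ is invariant under permuting the $N$ draws within each row, $\mathbb E_0[Z(U^{\mathbf k})\phi]$ does not depend on $\mathbf k$. Thus

$$\mathbb E\phi=\mathbb E_0[Z(\hat Q)\phi]/Z(Q).\tag{11}$$

Taking $\phi=H(\hat Q)$ gives $\mathbb E\hat p=F(Q)/Z(Q)=p$, by (8).

For the variance we may assume $p>0$. Since $Q\le\kappa\Gamma$, there is then a simple $P$-path from $o$ to $B$. So $p\ge\kappa^{-n}$, and $F>0$ on $\mathcal B$. With $\Psi=ZH^2=F^2/Z$, (11) gives $\mathbb E\hat p^2=\mathbb E_0\Psi(\hat Q)/Z(Q)$.

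Call row $i$ *deficient* if $\hat Q^\circ_i\not\ge P_i$. Otherwise call it *overloaded* if $\sum_k\chi_i^k>2N$, and *regular* if not. By (10), applied to the $N-1$ fresh arrays, the event that some row is deficient contributes at most $Cne^{-cN}$ to $\mathbb E\hat p^2$.

Let $\hat Q'$ be $\hat Q$ with every non-regular row replaced by the corresponding row of $Q$. Then $\hat Q'\in\mathcal B$. Put $m_i=0$, $8\kappa^3N$ or $1$ according as row $i$ is deficient, overloaded or regular. We have

$$\Psi(\hat Q)\,\mathbb I\{\text{no row is deficient}\}\le\Psi(\hat Q')\prod_im_i.\tag{12}$$

Indeed, $\hat Q_i^\circ\le\hat Q_i\le\sqrt N\hat Q_i^\circ$, so replacing the overloaded rows by $\hat Q_i^\circ$ loses a factor at most $N$ for each. The resulting matrix lies in $\mathcal B$. By Lemma 6, replacing each of these rows by $Q_i$ loses a further factor at most $(2\kappa)^3$.

Now fix $S\in\mathcal B$ with $S_i=Q_i$. For $G\in\{F,Z\}$ put $Y_G=G(S[i\leftarrow\hat Q_i])/G(S)$. Under $\mathbb E_0$, this is an average of $N$ independent variables of mean $1$, the $k$th lying in $[0,2\kappa\chi_i^k]$. Its variance is therefore at most $C/N$. If row $i$ is regular, Lemma 6 also gives $Y_Z\ge1/(2\kappa)$, so

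$$Y_F^2/Y_Z\le2Y_F-Y_Z+2\kappa(Y_F-Y_Z)^2.$$

By (10) and the Cauchy–Schwarz inequality,

$$\mathbb E_0[Y_F^2/Y_Z;\text{ regular}]\le1+\mathbb E_0[Y_Z;\text{ not regular}]+C/N\le1+C'/N.$$

The overloaded case adds at most $8\kappa^3N\cdot CN^{-2}$. Hence

$$\mathbb E_0\big[m_i\Psi(S[i\leftarrow\hat Q'_i])\big]\le(1+C/N)\,\Psi(S).$$

The rows are independent under $\mathbb E_0$, so we can integrate (12) one row at a time. This gives

$$\mathbb E\hat p^2/p^2\le(1+C/N)^n+Cn\kappa^{2n}e^{-cN}.$$

The constants here do not depend on $C_2$. For $C_2$ large, the right side is at most $1+\delta^2$. □

It remains to sample $\pi$. The running time of the usual random-walk algorithm for forests (Wilson 1996) is governed by hitting times, which may be exponential in $V$. We use instead a conditional resampling update, as in Andrieu et al. (2010), and the perfect simulation method of Lee et al. (2014).

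Call an array *light* if its factors $\chi$ sum to at most $N/(4\kappa)$. Put $S=N^{-1}\sum_{k\ge2}U^k$. Call $U^2,\dots,U^N$ *good* if $S^\circ\ge P$ and $\sum_{k\ge2}\chi_i^k\le2N$ for every $i$. By (10), fresh arrays are good with probability at least $\frac34$.

---

**Algorithm 2** One update of an array $T$ with $Z(T)>0$

1. Put $U^1=T$ and draw fresh arrays $U^2,\dots,U^N$.
2. Choose $\mathbf k$ with probability proportional to $Z(U^{\mathbf k})$.
3. If $T$ is light, the fresh arrays are good and no $k_i$ equals $1$, declare a *regeneration* with probability $Z(\hat Q)/(2Z(S))$.
4. Return $U^{\mathbf k}$.

---

**Proposition 2** *An exact sample from $\pi$ can be obtained using, on average, at most $CN$ fresh arrays and $C(n^3+nN)$ other operations.*

**Proof** Apply (11) with $\phi=\sum_{\mathbf k}Z(U^{\mathbf k})f(U^{\mathbf k})/\sum_{\mathbf k}Z(U^{\mathbf k})$ for bounded $f$. The right side is $\pi(f)$, so Algorithm 2 preserves $\pi$.

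If the fresh arrays are good, every matrix between $S$ and $\hat Q$ lies in $\mathcal B$. If $T$ is also light, Lemma 6 gives

$$Z(\hat Q)/Z(S)\le\prod_i(1+2\kappa\chi_i^1/N)\le e^{1/2}<2,$$

so step 3 is well defined. Step 2 avoids $T$ with probability $Z(S)/Z(\hat Q)$. A regeneration therefore occurs with probability exactly $\frac12$, given a light $T$ and any good fresh arrays. Consequently the law $\pi_0$ of the output, given a regeneration, does not depend on $T$. To sample $\pi_0$, draw fresh arrays until they are good, and perform step 2 among those arrays alone.

For any $T$ and good fresh arrays, Lemma 6 shows that $k_i=k$ with probability at most $2\kappa\chi_i^k/N$. Since $(\chi_i^1)^2\le N$,

$$\mathbb E\Big[\sum_i\chi_i^{k_i};\text{ good}\Big]\le\frac{2\kappa}N\sum_{i,k}\mathbb E(\chi_i^k)^2\le6\kappa n.$$

For $C_2$ large, Markov's inequality shows that the output is light with probability at least $\frac12$. From any start, the second of two updates thus regenerates with probability at least $\frac18$.

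Let $\Pi$ be the kernel of two updates, and let $\Pi'$ be its part with no regeneration at the second update. The kernel $\frac{16}{15}\Pi'$ has mass at most $\frac{14}{15}$, so Lemma 1 samples it. Replacing a failure by a draw from $\pi_0$ gives a Markov kernel $\Pi''$ with $\Pi=\frac1{16}\pi_0+\frac{15}{16}\Pi''$. Invariance of $\pi$ now yields

$$\pi=\sum_{j\ge0}\tfrac1{16}\big(\tfrac{15}{16}\big)^j\,\pi_0(\Pi'')^j.$$

This mixture is sampled with a bounded expected number of updates.

Finally, perform step 2 row by row. Let $S'$ be $\hat Q$ with the rows already chosen substituted, and let $g$ be the inverse of the $I\times I$ block of $\mathsf L(S')$. A draw $(j,w,\chi)$ in the next row $i$ has conditional probability proportional to

$$Z(S'[i\leftarrow\chi we_j])/Z(S')=\chi w(g_{ii}-g_{ji}),$$

where $g_{Ai}=g_{Bi}=0$. A rank-one update of $g$ costs $O(n^2)$, so step 2 costs $O(n^3+nN)$. □

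---

**Algorithm 3** Unbiased estimation of $p$

1. Find $I$ and $P$, put $N=\lceil C_2n/\delta^2\rceil$, and set up the table of Lemma 5, filling entries when first needed.
2. Sample $U^1\sim\pi$ by Proposition 2.
3. Draw fresh arrays $U^2,\dots,U^N$ and return $\hat p=H(\hat Q)$.

---

**Theorem 1** *Let Assumption 1 hold, let $D$ be bounded with volume $V$, and let $0<\delta\le1$. Algorithm 3 returns $\hat p\in[0,1]$ with*

$$\mathbb E\hat p=p,\qquad\operatorname{Var}\hat p\le\delta^2p^2.$$

*Its expected number of evaluations is at most $CV(V/\delta^2)^{d/(d+2s)}$, and its expected cost is at most $C(V^3+V^2\delta^{-2})$. The constant depends only on $(d,s,\alpha,\Lambda)$.*

**Proof** Proposition 1 gives the mean and the variance. By Proposition 2, the algorithm makes at most $CnN$ draws and $C(n^3+nN)$ other operations on average. By Lemma 5, the table and the draws need at most $C(V+n)N_s$ evaluations. Finally, $n\le CV$ and $N\le CV/\delta^2$. □

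**Corollary 1** *Fix coefficients satisfying part 1 of Assumption 1. Let $\xi\in C^2$ have bounded first and second derivatives, let $D$ be bounded with $\nabla\xi\ne0$ on $\partial D$, and let $x_0\in D$. Replace $\sigma$ by $\sqrt\epsilon\,\sigma$. For small $\epsilon$, the conclusions of Theorem 1 hold with $V$ replaced by $\epsilon^{-d}$, and with a constant independent of $\epsilon$ and $\delta$.*

**Proof** The process $X(\epsilon t)/\epsilon$ has coefficients $\mu(\epsilon\,\cdot)$ and $\sigma(\epsilon\,\cdot)$. Describe its barriers by a fixed multiple of $\xi(\epsilon\,\cdot)/\epsilon$. Assumption 1 then holds uniformly for small $\epsilon$, and the volume is $\epsilon^{-d}|D|$. □

Thus, whenever $p\le e^{-c/\epsilon}$, the cost is polynomial in $\log(1/p)$. No condition is placed on the attractors of the drift.

### 3.6 Unbounded Regions

Unbiasedness does not require $D$ to be bounded. Let $\tau_R$ be the first time that $|X-x_0|\ge R$.

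**Proposition 3** *Let Assumption 1 hold, and suppose that $\tau<\infty$ almost surely from every starting point. For each $R\ge1$ there is a nonnegative unbiased estimator of $p$ with variance at most*

$$2\delta^2p^2+2\,\mathbb P(\tau_R\le\tau_B<\tau_A).$$

*It needs the resources of Theorem 1 with $V=|D\cap\{|x-x_0|<R+9\}|$, and at most one further simulation, which terminates almost surely.*

**Proof** Keep only the cells with $|x_i-x_0|\le R+6$. A *deferral* at $y$ reports $A$ and records $y$. We modify the moves in two ways.

- A standard move from $y$ with $|y-x_0|\ge R+3$ is a deferral at $y$.
- If $|x_i-x_0|\ge R+1$, put $P_{iA}=c_2$. The initial move from $x\sim\nu_i$ is, with equal probabilities, a deferral at $x$ or an interior move. The latter reports a flagged cell $j$ if $P_{ij}>0$, and otherwise defers at the point reached.

Lemma 4 is immediate for these outer states. From the other states, the paths in its proof use only retained cells. If such a draw ends in a deferral, the polygon ends among outer states, which have edges to $A$. Thus Sects. 3.4 and 3.5 apply, with $H(Q)$ in place of $p$.

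Follow the forest $U^1$ from $o$. If it ends in a deferral at $y$, run unmodified standard moves from $y$, ignoring flags, until a barrier is reached. Let $\mathbb I$ indicate that this barrier is $B$, and put $\mathbb I=0$ if there is no deferral. This simulation terminates. It is embedded in a continuous path on $[0,\tau]$, and each move, with probability at least $c$, either is absorbed or has displacement at least $c$. Return $H(\hat Q)+\mathbb I$.

Imagine relabelling each deferral at $y$ as $B$ with probability $h(y)$. This leaves $Z$ unchanged and restores (8). By the forest formula, $U^1$ leads from $o$ to $B$ with probability $H(Q)$ before relabelling and $p$ afterwards. Hence $\mathbb E\mathbb I=p-H(Q)$, and the estimator is unbiased.

The function $\mathbb P_x(\tau_B<\tau_A\wedge\tau_R)$ vanishes at all deferral points, and its mean does not decrease under a move. Therefore $H(Q)\ge\mathbb P(\tau_B<\tau_A\wedge\tau_R)$. The variance bound follows from $\operatorname{Var}\mathbb I\le p-H(Q)$. □

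## 4 Illustrations

Both examples are analytical. In each of them $a$ is the identity.

### 4.1 A Trap in One Dimension

Take $D=(0,3L)$ with $L\ge2$, $x_0=1$ and $\mu(x)=-\sin(\pi x/L)$. Put $U(x)=-\int_0^x\mu$. There is a trap at $2L$, and

$$p=\frac{\int_0^1e^U}{3\int_0^Le^U},\qquad\log(1/p)\sim\frac{2L}\pi.$$

Consider any estimator $\tilde p=\sum_j\omega_j$ which attaches nonnegative weights to simulated trajectories reaching $B$ before $A$, at times $\tau^j$. Suppose that it weights their durations correctly:

$$\mathbb E\sum_j\omega_j\mathbb I\{\tau^j\le t\}=\mathbb P(\tau_B<\tau_A,\ \tau_B\le t)\quad\text{for all }t.\tag{13}$$

This is the usual path-space unbiasedness of importance sampling and splitting. It covers the exact splitting of Hodgson et al. (2022), with any levels and splitting ratios.

**Proposition 4** *If $\operatorname{Var}\tilde p\le p^2/16$, then with probability at least $\frac12$ some simulated trajectory lasts longer than $1/(208p)$.*

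**Proof** The function $f(x)=\int_0^{|x-2L|}e^{U(y)}\int_0^ye^{-U(z)}\,dz\,dy$ satisfies $\mathcal Lf=1$, and $f(3L)\ge e^{-1}\int_1^Le^U\ge1/(17p)$. By Dynkin's formula, the process started at $2L$ leaves $(L,3L)$ by time $t$ with probability at most $17pt$. From $x_0$, it reaches $2L$ before $0$ with probability $3p/2$.

So (13) is at most $26p^2t$, which equals $p/8$ at $t=1/(208p)$. By Markov's inequality, trajectories lasting at most $t$ carry weight $p/2$ or more with probability at most $\frac14$. By Chebyshev's inequality, $\tilde p\ge p/2$ with probability at least $\frac34$. □

Exact splitting advances trajectories in blocks of fixed duration, so here it costs at least order $1/p$. Theorem 1 applies for every $s$, with $V=3L$. At the same accuracy it costs $O(\log^3(1/p))$, and uses $O(\log^{1+\epsilon}(1/p))$ evaluations for any fixed $\epsilon>0$.

### 4.2 A Channel in $d$ Dimensions

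For $d\ge2$, write $x=(x_1,x')$, and close the cylinder $\{0\le x_1\le L,\ |x'|<10\}$ with smooth caps of fixed shape. Let $A$ be the complement of the resulting open tube, let $B$ be the closed ball of radius $2$ about $Le_1$, and let $x_0=0$. For $d=1$, take $D=(0,L)$ and $x_0=1$. Then $V\asymp L$. Smoothly truncated distance functions give a $\xi$ satisfying Assumption 1 with $\Lambda$ independent of $L$.

**Proposition 5** *Let $s\ge0$, $\delta\le\frac18$, and let $L$ be large enough in terms of $d$ and $s$. Suppose that a randomised algorithm satisfies $\mathbb E(\tilde p-p)^2\le\delta^2p^2$ for every drift with $\|\mu\|_s\le2$. Then, for some such drift, its expected number of evaluations is at least $cV(V/\delta^2)^{d/(d+2s)}$.*

For $d\ge2$ we use two standard facts about $\Delta+\mu\cdot\nabla$ with $|\mu|\le1$ (see Cranston and Zhao 1987), besides the interior Harnack and gradient estimates. The constants depend only on $d$.

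(a) The Green function of a ball of radius $5$ is comparable with that of $\Delta$.

(b) Let $f$ be a positive solution in the part $|x_1-t|<2$ of the cylinder, vanishing on its side. On the section $x_1=t$, $f$ is comparable with $f(te_1)(10-|x'|)$.

**Proof** Let $d\ge2$. We first show that there are $L_0\ge10$ and $c>0$ such that, for all sufficiently small $\|\mu\|_0$,

$$\partial_1h\ge ch\quad\text{on }\mathcal C=\{L_0\le x_1\le L-L_0,\ |x'|\le1\}.\tag{14}$$

Otherwise take a sequence of violations with $\|\mu\|_0\to0$, $L_0\to\infty$ and $c\to0$. Translate along the axis, and normalise $h$ at the offending point. By (b) and interior estimates, a subsequence converges locally in $C^1$ to a positive harmonic function on the infinite cylinder, vanishing on its side.

By separation of variables, this limit is $(c_+e^{\lambda x_1}+c_-e^{-\lambda x_1})\phi_1(x')$, where $\phi_1$ is the first Dirichlet eigenfunction of the section and $\lambda^2$ is its eigenvalue. By the maximum principle, the maximum of $h$ over a section to the left of $B$ is nondecreasing in $x_1$. So $c_-=0$. The limit then has logarithmic derivative $\lambda>0$ in $x_1$, a contradiction.

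For small $\eta$, place $K\asymp L\eta^{-d}$ disjoint cubes of side $\eta$ in $\mathcal C$, with centres $y_k$. Fix a nonzero smooth $\phi\ge0$ supported inside the centred unit cube. For signs $\varsigma_k=\pm1$ and a small constant $c$, consider

$$\mu(x)=c\,\eta^s\sum_k\varsigma_k\,\phi\big((x-y_k)/\eta\big)\,e_1.$$

These drifts satisfy $\|\mu\|_s\le1$ and (14). We claim that raising any one sign raises $\log p$ by at least $\iota=c'\eta^{s+d}$, whatever the other signs are.

Let primes denote the problem with sign $k$ raised, and put $v=h'-h$. Then $v$ vanishes on $\partial D$, and $-\mathcal L'v=(\mu'-\mu)\cdot\nabla h\ge0$. By (14), (a) and Harnack's inequality, $v(y)\ge c\eta^{s+d}h(y)$ at $y=y_k-3e_1$. Since $h'=h+v$, the same bound holds with $h'(y)$ and a smaller constant. By (b), $v\ge c\eta^{s+d}h'$ on the whole section through $y$. The maximum principle extends this to $x_0$, which proves the claim.

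For $d=1$, add the same bumps, placed in $[2,L-1]$, to the drift $-1$. Now $p=\int_0^1e^U/\int_0^Le^U$ with $U(x)=-\int_0^x\mu$. Raising a sign leaves the numerator unchanged and raises $U$ nowhere. It lowers $U$ by $c\eta^{s+1}$ on $[L-1,L]$, which carries a fixed fraction of the denominator. So the claim holds here too.

Choose the signs uniformly at random, and suppose that the algorithm uses at most $K/16$ evaluations on average. With probability at least $\frac78$, at least $K/2$ signs remain unseen. Given its observations, these signs are uniform.

The condition $|\tilde p/p-1|\le4\delta$ confines $\log p$ to an interval of length $9\delta$. The sign vectors satisfying it therefore contain no chain with more than $1+9\delta/\iota$ members. A subset of $\{\pm1\}^m$ whose chains have at most $l$ members has density at most $l/\sqrt m$ (Erdős 1945). Together with Chebyshev's inequality, this gives

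$$\tfrac{15}{16}\le\mathbb P(|\tilde p/p-1|\le4\delta)\le\tfrac18+(1+9\delta/\iota)\sqrt{2/K}.$$

This is false if $\eta^{s+d/2}=C\delta L^{-1/2}$, with first $C$ and then $L$ large. For that choice, $K\asymp L(L/\delta^2)^{d/(d+2s)}$. □

## 5 Discussion

For sufficiently large $\Lambda$ and $V$, and for $\delta\le\frac18$, Theorem 1 and Proposition 5 determine the worst-case number of evaluations needed to estimate $p$ to relative error $\delta$, up to a constant factor. Requiring the estimator to be unbiased and to lie in $[0,1]$ does not change this order. We do not claim that the bound on the other operations is optimal.

Some hypotheses have been exchanged for others. We need no $\varepsilon$-strong algorithm, Lamperti transformation or continuity of the drift. We do need uniform ellipticity, bounded coefficients and $C^2$ barriers, whereas the method of Hodgson et al. (2022) also handles corners and unbounded drifts when a suitable sampler exists. Degenerate diffusions are not covered.

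The constants are large and grow rapidly with the dimension, and the analysis assumes exact real arithmetic. The result is therefore a complexity theorem rather than a tested numerical method. Section 3.5 uses only the properties of $P$ and the draws in (9), so it would apply to any more practical regeneration scheme with those properties.
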